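\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Factor Two in the Dimension of Augmented Neural ODEs\\ and Invertible Residual Networks is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ODEs and i-ResNets can approximate any homeomorphism of a compact subset of $\R^p$ once the input is padded with zeros to dimension $2p$. We prove that the factor two cannot be replaced by any smaller constant. For infinitely many $p$, there is a smooth involution of a compact connected domain in $\R^p$ that requires dimension $2p-O(p^{8/9})$. The bound holds for every continuous injective model, of any depth, even when it is followed by a linear layer. It also shows that the factor two in Klee's 1955 extension theorem for homeomorphisms is optimal. The involutions are reflections in submanifolds, and the main step is a theorem in topology: there are manifolds of arbitrarily large dimension $m$ that are indecomposable in unoriented cobordism and embed in Euclidean space with codimension $O(m^{8/9})$.
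\end{abstract}

\section{Introduction}

An invertible neural network is a trainable homeomorphism $\phi:\R^q\to\R^q$. Invertibility limits what such a network can compute, even when the target is itself invertible. For example, a Neural ODE on the line cannot approximate $x\mapsto -x$. The usual remedy is to append zeros to the input $x\in\R^p$ and run the network in dimension $q>p$ \cite{DDT19}.

Zhang, Gao, Unterman and Arodz \cite{ZGUA20} showed that $q=2p$ suffices for homeomorphisms $h:\X\to\X$ with $\X\subset\R^p$, and they looked for a threshold at $2p$ in experiments. Their counterexamples, however, exclude only $q=p$. This leaves open whether doubling the dimension is a real cost of invertibility or a feature of one construction.

\subsection{Invertible Models with Extra Dimensions}

\paragraph{Neural ODEs and i-ResNets}
A $q$-ODE-Net \cite{CRBD18} is the time-one map of an equation $dx/dt=f_\Theta(x,t)$ on $\R^q$. A $q$-i-ResNet \cite{BGC19} is a composition of maps $x\mapsto x+f_t(x)$ of $\R^q$ in which each $f_t$ has Lipschitz constant below one. We assume that the underlying networks are globally Lipschitz and can approximate any continuous function uniformly on compact sets, as ReLU networks can.

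Let $\X\subset\R^p$ be compact and let $h:\X\to\X$ be a homeomorphism. Write $q(h)$ for the least $q\ge p$ such that, for every $\varepsilon>0$, some $q$-ODE-Net $\phi$ satisfies
\[
\sup_{x\in\X}\big\|\phi([x,0])-[h(x),0]\big\|<\varepsilon .
\]
Let $q_p$ be the largest value of $q(h)$ over all such $\X$ and $h$. All bounds below also hold for i-ResNets.

\paragraph{Known bounds}
The inequality $q_p\le 2p$ is a network version of a theorem of Klee \cite{Kle55}: a homeomorphism between closed subsets of $\R^p$ extends to a homeomorphism of $\R^{2p}$. Simple domains need much less. Smooth diffeomorphisms of convex open sets are approximated without padding if an invertible affine layer is allowed \cite{TTI20}. Separation and linking obstruct approximation when $q=p$ \cite{ZGUA20,KK23,RL26}.

Stronger lower bounds are known for targets that are not injective, where the extra coordinates must distinguish points with the same image. Hwang \cite{Hwa23} showed in this way that narrow feed-forward networks need width $2p$ when $p=2$. Chu and Weinkove \cite{CW26} extended this to $p=3,4,7,8$ using two-to-one maps. An invertible target has no such pairs of points.

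\subsection{Our Contribution}

We prove that, for infinitely many $p$,
\[
2p-O(p^{8/9})\le q_p\le 2p,\qquad\text{and hence}\qquad \limsup_{p\to\infty}\frac{q_p}{p}=2 .
\]
For each $\varepsilon>0$, the inequality $q_p\ge(2-\varepsilon)p$ holds on a set of dimensions of positive lower density (Theorem~\ref{thm:main}). These dimensions lie a little above powers of two. We do not decide whether $q_p/p$ converges.

The hard maps generalize $x\mapsto-x$. They are reflections in a closed submanifold $B\subset\R^p$, defined on a tubular neighborhood of $B$. If $B$ has dimension $m$ and is indecomposable in the unoriented cobordism ring, we show that its reflection needs exactly $m+1$ extra dimensions (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

The difficulty is to find such a $B$ with $m$ close to $p$. General embedding theorems give only $m\approx p/2$, even up to cobordism \cite{Bro71}, and the smallest codimensions admit very few cobordism classes \cite{Sto83}. We construct indecomposable manifolds of dimension $m$ and codimension $O(m^{8/9})$ (Theorem~\ref{thm:manifold}).

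Several ingredients come from earlier work. Obstructing embeddings by odd maps of spheres is classical \cite{HH62}. Brown \cite{Bro71} used twisted squares over a circle to produce indecomposable manifolds, and their iterates underlie the constructions in \cite{Mah77,CJM85}. Our filtration of these iterates is modeled on filtrations of extended powers of Adams resolutions \cite{BMMS86}, and we use vanishing lines as in \cite{HS98}. The new step turns the vanishing of two obstructions for one homology class into an unstable map from a sphere that realizes its iterated twisted square, at a small cost in dimension.

\section{Background on Characteristic Numbers and Homotopy}

This section lists the results that we use without proof. Homology and cohomology have coefficients in $\F$, and they are reduced for pointed spaces. The tautological line bundle on a projective space or projective bundle is denoted by $\lambda$.

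\subsection{Characteristic Numbers and Thom Spaces}\label{sec:thom}

For a vector bundle $\xi$ with total Stiefel--Whitney class $\prod_i(1+x_i)$, put $s_m(\xi)=\sum_ix_i^m$. For $m\ge1$ this class is additive under direct sums and vanishes on trivial bundles. We need three results of Thom \cite{Tho54}.

First, a closed $m$-manifold $B$ is indecomposable in unoriented cobordism if and only if $\langle s_m(TB),[B]\rangle=1$. If $B\subset\R^p$ has normal bundle $\nu$, then $s_m(\nu)=s_m(TB)$.

Second, let $\xi$ be a bundle of rank $p-m$ over a closed manifold, with Thom space $\Th(\xi)$ and Thom class $U_\xi$. A pointed map $g:S^p\to\Th(\xi)$ can be made transverse to the zero section. The preimage of the zero section is then a closed $m$-manifold $B\subset\R^p$ with
\[
\langle s_m(\nu),[B]\rangle=\langle g^*(U_\xi\, s_m(\xi)),[S^p]\rangle .
\]

Third, on a finite complex of dimension less than $2b$, every cohomology class of degree $b$ is pulled back from the Thom class of a bundle of rank $b$ over a Grassmannian.

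\subsection{Modules over the Steenrod Algebra}\label{sec:steenrod}

Let $\A$ be the mod 2 Steenrod algebra and $\U$ the category of unstable $\A$-modules. Write $\Omega$ for the left adjoint of suspension on $\U$, and $\mathbf U(M)$ for the free unstable algebra on a module $M$.

\paragraph{Two-stage spaces \cite{MP65,Smi67}}
Let $\partial:P_1\to P_0$ be a map of free unstable modules of finite type, generated in degrees at least three. It is realized by a loop map $K_0\to K_1$ of products of Eilenberg--Mac\,Lane spaces, with cohomology rings $\mathbf U(P_0)$ and $\mathbf U(P_1)$. Let $\Omega K_1\to E\to K_0$ be the resulting fibration. Restriction to the fiber identifies the cohomology ring of $E$, modulo the ideal generated by the positive-degree classes of $K_0$, with the subalgebra $\mathbf U(\Omega\ker\partial)$ of $\mathbf U(\Omega P_1)$.

\paragraph{The lambda algebra \cite{BC70}}
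The algebra $\Lambda$ has generators $\lambda_i$, $i\ge0$, and a basis of admissible monomials $\lambda_{i_1}\cdots\lambda_{i_s}$, those with $i_{k+1}\le2i_k$. Its relations and differential are
\begin{equation}\label{eq:lambda}
\lambda_i\lambda_{2i+1+n}=\sum_{k\ge0}\binom{n-1-k}{k}\lambda_{i+n-k}\lambda_{2i+1+k},
\qquad
d\lambda_i=\sum_{k\ge1}\binom{i-k}{k}\lambda_{i-k}\lambda_{k-1},
\end{equation}
where $n\ge0$ and binomial coefficients with negative top entry are zero. For a space $V$ of finite type, the complex $H_*(V)\otimes\Lambda$ with
\[
d(e\,\lambda_I)=e\,d\lambda_I+\sum_{a\ge1}(e\,Sq^a)\,\lambda_{a-1}\lambda_I
\]
computes $\Ext^s_\A(H^*V,\Sigma^t\F)$. The term $e\,\lambda_{i_1}\cdots\lambda_{i_s}$ has $t=\deg e+\sum_k(i_k+1)$. The admissible terms with $i_1<\deg e$ span the \emph{unstable subcomplex}, which computes $\Ext^s_\U$.

\paragraph{Projective space \cite{CLM88,Lin08}}
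Let $e_l$ generate $H_l(\RP^\infty)$. The groups $\Ext^2_\A(H^*\RP^\infty,\Sigma^t\F)$ are spanned by the classes
\begin{equation}\label{eq:lin}
[e_{2^a-1}\lambda_{2^b-1}\lambda_{2^c-1}],\qquad a\ge1,\quad 0\le b\le c,\quad t=2^a+2^b+2^c-1,
\end{equation}
and by classes $\hat c_i$, $i\ge0$, with $t=11\cdot2^i-1$.

\paragraph{Mitchell's complexes \cite{Mit85}}
For a power of two $L$, let $\A_L$ be the finite Hopf subalgebra generated by the $Sq^i$ with $i<L$. It equals $\A$ in degrees below $L$, and $\A$ is free over it. There is a finite pointed complex whose cohomology is nonzero and free over $\A_L$. Mitchell obtains it as a stable summand of the quotient of a compact classical group of matrices of size $O(L)$ by a finite subgroup, so it can be taken to have dimension $O(L^2)$. After smashing with $\RP^2$, its integral homology groups are finite 2-groups. We call the result, or any suspension of it, a \emph{Mitchell complex for $L$}.

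\subsection{Stable and Unstable Homotopy}\label{sec:homotopy}

For a pointed complex $X$, let $R(X)$ be the free topological $\F$-vector space on $X$, with the base point as zero \cite{McC69}. It is a product of Eilenberg--Mac\,Lane spaces with $\pi_*R(X)=H_*(X)$, and the inclusion $X\to R(X)$ induces the Hurewicz map. There are natural bilinear pairings $R(X)\wedge R(X')\to R(X\wedge X')$.

The Goodwillie tower of the identity \cite{Goo03,AM99} is a natural tower of spaces $P_kX$ under $X$, with $P_0X$ a point. If $X$ is $n$-connected and $n\ge1$, then $X\to P_kX$ is $((k+1)n+1)$-connected. The fiber of $P_jX\to P_{j-1}X$ is naturally equivalent to $\Omega^\infty\big((\partial_j\wedge X^{\wedge j})_{h\Sigma_j}\big)$, for a fixed spectrum $\partial_j$ with an action of the symmetric group $\Sigma_j$.

\section{Approximation of Reflections by Invertible Networks}

Let $B\subset\R^p$ be a closed smooth submanifold of dimension $m\ge1$, with normal bundle $\nu$. Let $\X$ be a closed tubular neighborhood of $B$ of constant radius. The \emph{reflection in $B$} is the smooth involution
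\[
h:\X\to\X,\qquad h(b+v)=b-v\quad(b\in B,\ v\in\nu_b).
\]

\subsection{Reflections in Indecomposable Manifolds Need Many Extra Dimensions}

The lower bound uses only continuity and injectivity of the model.

\begin{theorem}\label{thm:lower}
Suppose that $B$ is indecomposable. There is $\delta>0$ such that
\[
\sup_{x\in\X}\|L(\phi(x))-h(x)\|\ge\delta
\]
for every $q\le p+m$, every continuous injective $\phi:\R^p\to\R^q$, and every affine $L:\R^q\to\R^p$.
\end{theorem}

\begin{proof}
For $b\in B$, split $v\in\R^p$ into its tangent and normal parts, $v=v_T+v_\nu$. The derivative of $h$ at $b$ is $\beta_bv=v_T-v_\nu$. Choose $\rho>0$ such that, for all $b\in B$ and all unit vectors $v$, the points $b\pm\rho v$ lie in $\X$ and
\[
\|h(b+\rho v)-h(b-\rho v)-2\rho\beta_bv\|\le\rho/2 .
\]
Put $\delta=\rho/2$, and suppose that $\phi$ and $L$ have error less than $\delta$. By adding coordinates we may assume that $q=p+m$. By perturbing $L$ and changing affine coordinates in $\R^q$, we may assume that $L$ is the projection onto the first $p$ coordinates.

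The difference $g(x,v)=\phi(x+\rho v)-\phi(x-\rho v)$ is odd in $v\in S^{p-1}$ and is never zero. For $b\in B$, the inner product of $g(b,v)$ with $[\beta_bv,0]$ is at least $2\rho-\rho/2-2\delta>0$. We form a loop of maps $B\times S^{p-1}\to\R^q$, all odd in $v$, in four stages.
\begin{enumerate}
\item Move linearly from $[v,0]$ to $[\beta_bv,0]$.
\item Move linearly from $[\beta_bv,0]$ to $g(b,v)$. There are no zeros, by the inner product estimate.
\item Move from $g(b,v)$ to $g(0,v)$ through $g(tb,v)$. There are no zeros, by injectivity.
\item Move from $g(0,v)$ to $[v,0]$ without zeros. This is possible because, after normalization, these maps are sections of a bundle over $\RP^{p-1}$ whose fiber $S^{q-1}$ is $(p-1)$-connected.
\end{enumerate}
The loop is a section of $\lambda^{\oplus q}$ over the closed $q$-manifold $B\times\RP^{p-1}\times S^1$. With $w=w_1(\lambda)$, the mod 2 Euler class of this bundle is $w^q=0$. We now compute the same Euler number from the zeros of the section.

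During the first stage the section is $[v_T+(1-2t)v_\nu,0]$. It vanishes on $P(\nu)\times\{1/2\}$, where $P(\nu)$ is the projective bundle of $\nu$. Near this set it takes values in the subbundle $\lambda\otimes(T_bB\oplus\R v_\nu)$, and it is transverse to zero in that subbundle. The Euler number is therefore that of the complementary bundle
\[
(\lambda\otimes\lambda^\perp)\oplus\lambda^{\oplus m}\quad\text{over }P(\nu),
\]
where $\lambda^\perp$ is the complement of $\lambda$ in $\nu$.

Let $f(w)=\prod_i(w+x_i)$, where the $x_i$ are the Stiefel--Whitney roots of $\nu$. Since $(\lambda\otimes\lambda^\perp)\oplus\R=\lambda\otimes\nu$, the Euler class of $\lambda\otimes\lambda^\perp$ is the derivative $f'(w)$. Integration over the fiber of $P(\nu)$ sends a polynomial $Q(w)$ to the coefficient of $w^{-1}$ in $Q(w)/f(w)$. For $Q=w^mf'$ this quotient is $\sum_iw^m/(w+x_i)$, and the coefficient is $s_m(\nu)$. The Euler number is thus $\langle s_m(\nu),[B]\rangle=1$, a contradiction.
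\end{proof}

\subsection{The Bound for Reflections is Attained}

The second statement below is the known bound of \cite{Kle55,ZGUA20}. We include its short proof to match our definition of $q(h)$.

\begin{theorem}\label{thm:upper}
The reflection in any closed $m$-manifold $B\subset\R^p$ has $q(h)\le p+m+1$. Every homeomorphism of a compact subset of $\R^p$ has $q(h)\le2p$.
\end{theorem}

\begin{proof}
It suffices to approximate by flows of smooth, Lipschitz, time-dependent vector fields. A network can approximate such a field near the relevant trajectories, and Gronwall's inequality then compares the two flows. Sufficiently short Euler steps turn the resulting ODE-Net into an i-ResNet.

The space of isometric embeddings $\nu_b\to\nu_b\oplus\R^{m+1}$ is a Stiefel manifold, and it is $m$-connected. Hence there is a smooth path $M_t$ of isometric bundle maps $\nu\to\nu\oplus\R^{m+1}$ from $v\mapsto[v,0]$ to $v\mapsto[-v,0]$. The maps $b+v\mapsto[b,0]+M_tv$ form an isotopy of $\X$ in $\R^{p+m+1}$. By the isotopy extension theorem, this isotopy is generated by a smooth compactly supported vector field.

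For a general $h$, extend $h$ and $h^{-1}$ to continuous maps $F,G:\R^p\to\R^p$. Apply in turn the shears
\[
[x,y]\mapsto[x,y+F(x)],\qquad [x,y]\mapsto[x+y-G(y),y],\qquad [x,y]\mapsto[x,y-x].
\]
They carry $[x,0]$ to $[h(x),0]$ for $x\in\X$. Replace $F$ and $G$ by smooth compactly supported approximations. Each shear is then the time-one map of a smooth Lipschitz field, and the three fields can be run one after another.
\end{proof}

Thus $q(h)=p+m+1$ for the reflection in an indecomposable $m$-manifold. It remains to make $m$ nearly as large as $p$.

\section{Indecomposable Manifolds of Small Codimension}

Let $u\ge8$ be a power of two. Our starting point is the space and homology class
\begin{equation}\label{eq:seed}
W=\Sigma^2\RP^{u-1}\wedge\RP^2,\qquad x=\Sigma^2e_{u-1}\otimes e_1\in H_d(W),\qquad d=u+2 .
\end{equation}
The space $W$ is the Thom space of the rank four bundle $\xi=\R^2\oplus(\lambda\times\lambda)$ over $\RP^{u-2}\times\RP^1$. The class $x$ corresponds to $\RP^{u-2}\times\{\mathrm{pt}\}$, so $\langle U_\xi s_{u-2}(\xi),x\rangle=1$.

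If $x$ were represented by a sphere, we would obtain an indecomposable manifold of codimension four. We will show only that the first two obstructions to such a sphere vanish. We then take twisted squares many times. This preserves the characteristic number, and it allows all remaining obstructions to be removed by smashing with a comparatively small complex.

\subsection{Twisted Squares Preserve Indecomposability}

For a pointed CW complex $A$, its \emph{twisted square} is
\[
\Gamma A=\Sigma\big(S^1_+\wedge_{\mathbb Z/2}(A\wedge A)\big),
\]
where $\mathbb Z/2$ acts antipodally on the circle and exchanges the factors. Each ordered pair of cells $a,b$ of $A$ gives two cells of $\Gamma A$, written $a\otimes b$ and $I(a\otimes b)$. If $C$ is the reduced cellular chain complex of $A$, that of $\Gamma A$ is, up to a shift in degree,
\[
\Gamma C=(C\otimes C)\oplus I(C\otimes C),\qquad \partial(Iy)=(1+\tau)y+I\partial y,
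\]
where $\tau$ exchanges the factors.

For a cycle $a$, put $\gamma[a]=[I(a\otimes a)]$. This defines a natural operation $\gamma:H_d(A)\to H_{2d+2}(\Gamma A)$. Indeed, replacing $a$ by $a+\partial b$ changes $I(a\otimes a)$ by the boundary of $I(a\otimes b+b\otimes a+b\otimes\partial b)+b\otimes b$.

If $d$ is even, $\Gamma S^d$ is the Thom space of an orientable bundle over a circle. It is therefore equivalent to $S^{2d+1}\vee S^{2d+2}$, and $\gamma[S^d]$ is represented by an even-dimensional sphere. Iterating $r$ times, with $n=2^r$, gives a map
\begin{equation}\label{eq:sigma}
\sigma:S^D\to\Gamma^rS^d,\qquad \sigma_*[S^D]=\gamma^r[S^d],\qquad D=n(d+2)-2 .
\end{equation}

The next lemma is a version of \cite[Proposition 4.1]{Bro71}.

\begin{lemma}\label{lem:square}
Let $\xi$ be a bundle over a closed manifold, let $k\ge1$, and let $y\in H_{k+\rank\xi}(\Th(\xi))$. Then $\Gamma\Th(\xi)=\Th(\xi')$ for a bundle $\xi'$ of rank $2\rank\xi+1$ over a closed manifold, and
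\[
\langle U_{\xi'}s_{2k+1}(\xi'),\gamma y\rangle=\langle U_\xi s_k(\xi),y\rangle .
\]
\end{lemma}

\begin{proof}
If $N$ is the base of $\xi$, take $\xi'=\R\oplus(S^1\times_{\mathbb Z/2}(\xi\times\xi))$ over $S^1\times_{\mathbb Z/2}(N\times N)$. Under the Thom isomorphism, the claim becomes
\[
\langle s_{2k+1}(\xi'),[I(a\otimes a)]\rangle=\langle s_k(\xi),a\rangle\qquad\text{for }a\in H_k(N).
\]
Both sides are natural and additive in $\xi$. The projection of the flag bundle is onto in homology, so we may assume that $\xi$ is a line bundle. By naturality we may then assume that $\xi=\lambda$ and $a=[\RP^k]$.

Put $N_l=S^1\times_{\mathbb Z/2}(\RP^l\times\RP^l)$, and let $w_1,w_2$ be the classes of $\xi'$. A linear form gives a section showing that $w_2$ is dual to $N_{l-1}\subset N_l$. Thus
\[
\langle w_1^{2l+1}w_2^{k-l},[N_k]\rangle=\langle w_1^{2l+1},[N_l]\rangle .
\]
On $N_l$ we have $w_1=\theta+\omega$. Here $\theta$ is pulled back from the base circle, and $\omega$ is pulled back along the map $N_l\to\RP^{2l}$ given by multiplication of polynomials. Since $\theta^2=0$ and $\omega^{2l+1}=0$, we get $w_1^{2l+1}=\theta\omega^{2l}$. This class evaluates to $\binom{2l}{l}$, which is odd only for $l=0$. Finally, the coefficient of $w_1w_2^k$ in $s_{2k+1}$ is $2k+1$ modulo two. The left side therefore equals one.
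\end{proof}

\subsection{The First Two Obstructions Vanish}

Call a class $x\in H_d(W)$ \emph{spherical to second order} if there are finite CW complexes
\[
A_0=W\vee S^d\ \subset\ A_1\ \subset\ A_2=A
\]
with the following properties.
\begin{itemize}
\item[(a)] The maps $A_0/W\to A_1/W$ and $A_1/W\to A_2/W$ are zero in homology.
\item[(b)] The classes $x$ and $[S^d]$ agree in $H_d(A)$.
\item[(c)] The inclusion $W\to R(W)$ extends to a map $\kappa:A\to R(W)$.
\end{itemize}
We obtain such complexes from the vanishing of a class in $\Ext^2_\U$. This class plays the role of the differential $d_2$ in the unstable Adams spectral sequence.

\begin{lemma}\label{lem:obstruction}
Let $V$ be a 2-connected finite complex that is a suspension, and let $y\in H_k(V)$ be annihilated by all positive Steenrod squares. There is a class
\[
o(y)\in\Ext^2_\U(H^*V,\Sigma^{k+1}\F),
\]
natural for maps between such complexes, with the following property. If $o(y)=0$, there are a complex $E$ of finite type and maps $i:V\to E$ and $s:S^k\to E$ such that $i_*y=s_*[S^k]$ and $i^*:H^*E\to H^*V$ has an $\A$-linear section.
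\end{lemma}

\begin{proof}
Choose an exact sequence $0\to N\to P_1\to P_0\to H^*V\to0$ with $P_0,P_1$ free unstable modules as in Section~\ref{sec:steenrod}, and form $\Omega K_1\to E\to K_0$. Regard $y$ as an $\A$-linear map $H^*V\to\Sigma^k\F$. The maps $P_0\to H^*V$ and $P_0\to H^*V\to\Sigma^k\F$ define maps $V\to K_0$ and $S^k\to K_0$. Both are null in $K_1$, so they have lifts $i$ and $s$ to $E$. The map $P_0\to H^*E$ kills the image of $P_1$, and so descends to an $\A$-linear section of $i^*$.

The $\A$-linear map
\[
\Delta=s^*+y\circ i^*:H^*E\to\Sigma^k\F
\]
kills products, because $V$ and $S^k$ are suspensions. It also kills the classes coming from $K_0$. By the description of two-stage spaces, $\Delta$ is determined by the map $\Omega N\to\Sigma^k\F$ that it induces, or equivalently by the adjoint map $N\to\Sigma^{k+1}\F$. Define $o(y)$ to be the class of this adjoint in
\[
\Hom_\U(N,\Sigma^{k+1}\F)\big/\operatorname{im}\Hom_\U(P_1,\Sigma^{k+1}\F)=\Ext^2_\U(H^*V,\Sigma^{k+1}\F).
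\]
Adding an element of $\pi_k(\Omega K_1)$ to $s$ changes the adjoint by the restriction of a map from $P_1$, and every such map occurs. If $o(y)=0$, we can therefore choose $s$ with $\Delta=0$, which says that $i_*y=s_*[S^k]$.

For naturality, let $f:V\to V'$. Lift $f^*$ to a map of the chosen exact sequences. This induces a map $F:E\to E'$ of fibrations, and we may take $s'=Fs$. The maps $Fi$ and $i'f$ agree in $[V,K_0']$. Since $V$ is a suspension, they differ by the image of an element of $[V,\Omega K_1']$. That difference changes $\Delta$ only by a map that extends over $P_1'$. Hence $o(f_*y)=f_*o(y)$. The case $f=\mathrm{id}$ shows that $o(y)$ is independent of the choices.
\end{proof}

\begin{lemma}\label{lem:seed}
The class $x$ in \eqref{eq:seed} is spherical to second order, with $\dim A\le d+3$.
\end{lemma}

\begin{proof}
Put $V_0=\Sigma\RP^{u-1}\wedge\RP^1\subset V=\Sigma\RP^{u-1}\wedge\RP^2$, so that $W=\Sigma V$. In the homology of $V_0$, write $e_l$ for the generator of degree $l+2$. We have $e_lSq^a=\binom{l-a}{a}e_{l-a}$. In particular, $y=e_{u-1}$ is annihilated by all positive squares.

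\emph{Step 1: the group containing $o(y)$ for $V_0$ injects into the corresponding $\Ext^2_\A$.}
In this degree, a cochain of length one is a sum $z$ of terms $e_l\lambda_i$ with $l+i=u-1$. We must show that if $z$ is not in the unstable subcomplex, then neither is $dz$. Take the term of $z$ with the largest $i$. It has $i\ge l+2$, and so $i\ge l+3$ because $l+i$ is odd.

Consider the contribution to $dz$ of any term $e_{l'}\lambda_{i'}$ of $z$. By \eqref{eq:lambda}, the part $e_{l'}d\lambda_{i'}$ has first indices at most $i'-1$. A nonzero part $(e_{l'}Sq^a)\lambda_{a-1}\lambda_{i'}$ has $a\le l'-a$. If it is admissible, it therefore lies in the unstable subcomplex. Otherwise its admissible expansion has first indices at most $i'-a$. It follows that the terms of $dz$ with first index $i-1$ outside the unstable subcomplex are exactly
\[
(i-1)\,e_l\lambda_{i-1}\lambda_0+(l-1)\,e_{l-1}\lambda_{i-1}\lambda_1 .
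\]
One of the two coefficients is odd, which proves the claim.

\emph{Step 2: the obstruction vanishes in $V$.}
Write $u=2^j$. In degree $t=u$ and positive length, the lambda complexes of $\RP^{u-1}$ and $\RP^\infty$ coincide. No $\hat c_i$ has this degree. In \eqref{eq:lin}, the equation $2^a+2^b+2^c-1=2^j$ forces $b=0$ and $a=c=j-1$. With $v=u/2-1$, the cycle $e_v\lambda_0\lambda_v$ lies in the unstable subcomplex. By Step 1, $o(y)$ is a multiple of its class.

Both $e_v$ and $\lambda_v$ are cycles. Hence in the unstable subcomplex for $V$,
\[
d\big((\Sigma e_v\otimes e_2)\,\lambda_v\big)=(\Sigma e_v\otimes e_1)\,\lambda_0\lambda_v .
\]
By naturality, the image of $y$ in $H_{d-1}(V)$ has zero obstruction.

\emph{Step 3: construction of $A_1$ and $A_2$.}
Apply Lemma~\ref{lem:obstruction} to $V$. Since $\dim V=d$, we may replace $E$ by its $d$-skeleton. Let $A_1$ be the suspension of the reduced mapping cylinder of $i\vee s$. It contains $W\vee S^d$, has dimension at most $d+2$, and satisfies $[S^d]=x$. This gives (b) and the first half of (a). The restriction $H^*A_1\to H^*W$ has an $\A$-linear section $\psi$.

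A map to $R(W)$ is specified by the images of the fundamental classes of its Eilenberg--Mac\,Lane factors, and these classes correspond to a basis of $H^*W$. So $\psi$ defines a map $\kappa:A_1\to R(W)$. After a homotopy, it extends the inclusion of $W$. Products vanish in $H^*A_1$ and $\psi$ is $\A$-linear, so the whole image of $\kappa^*$ is $\psi(H^*W)$. This subspace restricts injectively to $W$. Thus $\kappa^*$ kills every class that vanishes on $W$. Both $H^*R(W)$ and $H^*A_1$ map onto $H^*W$, so the map of pairs $(A_1,W)\to(R(W),W)$ is zero in cohomology, and hence in homology.

Replace $R(W)$ by an equivalent CW complex containing $A_1$. The finitely many classes of $H_*(A_1,W)$ already vanish in a finite subcomplex $A_2\supset A_1$ of dimension at most $d+3$. This gives (c) and the rest of (a).
\end{proof}

\subsection{Iteration Turns Two Vanishing Steps into Many}

Fix $A$ as above, and put $T=\Gamma^rA$ and $n=2^r$. We assign two integers to each cell of $T$ other than the base point.

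A cell of $A$ has \emph{count} zero if it lies in $W$, and count one otherwise. Its \emph{weight} is the least $i$ for which it lies in $A_i$. Under $\Gamma$, counts add, and weights follow the rules
\[
\wt(a\otimes b)=\wt a*\wt b,\qquad \wt I(a\otimes b)=\wt a+\wt b,\qquad\text{where } i*j=\max(i,j,i+j-1).
\]
Both rules are symmetric and monotone, and $i*j\le i+j$. The cells of weight at most $i$ therefore form a subcomplex $T_i$, and $T_0=\Gamma^rA_0$ contains $\Gamma^rS^d$.

Fix $t\ge1$, and let $F\subset T$ be the subcomplex of cells of count at most $t$. A point of $T$ has $n$ coordinates in $A$, and it lies in $F$ when at most $t$ of them are outside $W$.

\begin{lemma}\label{lem:filtration}
For $0\le i\le t$, the map $T_i/(T_i\cap F)\to T_{i+1}/(T_{i+1}\cap F)$ is zero in homology.
\end{lemma}

\begin{proof}
The rules above make $\Gamma$ a functor on filtered chain complexes. We may therefore compute in any basis compatible with the two filtrations.

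By (c), $H_*W\to H_*A$ is injective. So the chain complex of $A$ splits as $C=C(W)\oplus C'$. We grade it by giving the summands counts zero and one. The splitting respects weights, since $C(W)$ has weight zero, and the weight filtration of $C'$ consists of the chain complexes of the spaces $A_i/W$.

A finite filtered complex over a field is a direct sum of complexes with a single generator and complexes with two generators $a$ and $\partial a$ \cite{Bar94}. Apply this to $C'$. By (a), each single generator has weight two, and each pair has $\wt a\le\wt\partial a+1$. Let $N$ be the sum of the pairs, and let $E$ be the sum of $C(W)$ and the single generators. Then $C=E\oplus N$, compatibly with counts and weights, and:
\begin{itemize}
\item[(i)] every nonzero element of $E$ of count $\ell\ge1$ has weight at least $\ell+1$;
\item[(ii)] there is a map $\eta:N\to N$ with $\partial\eta+\eta\partial=1$ that preserves counts and raises weights by at most one.
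\end{itemize}

We claim that if $C$ has such a splitting, so does $\Gamma C$. The summand $\Gamma E$ satisfies (i), since $i*j$ is at least each of $i$, $j$ and $i+j-1$. There are two other summands.

The first is built from $(E\otimes N)\oplus(N\otimes E)$. Applying $\eta$ to the factor $N$ commutes with $\tau$. It therefore contracts this summand, and it raises weights by at most one.

The second is $\Gamma N$. Put $\eta_1=\eta\otimes1$ and define, for $y\in N\otimes N$,
\[
\eta'(y)=\eta_1y,\qquad \eta'(Iy)=I\eta_1y+\eta_1\tau\eta_1y .
\]
We have $\partial\eta_1\tau\eta_1+\eta_1\tau\eta_1\partial=\tau\eta_1+\eta_1\tau$, and this gives $\partial\eta'+\eta'\partial=1$. The terms $\eta_1y$ and $I\eta_1y$ raise weights by at most one. If $a$ and $b$ have weights $i$ and $j$, then $\eta_1\tau\eta_1(a\otimes b)=\eta b\otimes\eta a$ has weight at most
\[
(i+1)*(j+1)=i+j+1=\wt I(a\otimes b)+1 .
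\]
This proves the claim.

By induction, the chain complex of $T$ has a splitting $E\oplus N$ satisfying (i) and (ii). The chain complex of $T_i/(T_i\cap F)$ is its part of weight at most $i$ and count greater than $t$. For $i\le t$, property (i) shows that this part lies in $N$. By (ii), every cycle in it bounds a chain of weight at most $i+1$ and count greater than $t$.
\end{proof}

\subsection{Many Vanishing Steps Remove All Obstructions}

Two general lemmas will convert Lemma~\ref{lem:filtration} into a deformation of a sphere. The first passes from homology to stable homotopy. It is a standard use of a vanishing line; compare \cite{HS98}.

\begin{lemma}\label{lem:stable}
Let $Z$ be a Mitchell complex for $L$. Let $f:X\to X'$ be a composite of $g$ maps of finite pointed complexes, each zero in homology. If $(L-1)g>\dim X+\dim Z$, then $f\wedge1_Z$ is stably null-homotopic.
\end{lemma}

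\begin{proof}
Let $M$ be an $\A$-module that is free over $\A_L$ and zero below degree $b$. The free $\A$-module on an $\A_L$-basis of $M$ maps onto $M$, and the map is an isomorphism below degree $b+L$. The map splits over $\A_L$, so its kernel is again free over $\A_L$. Repeating this construction shows that $\Ext^s_\A(M,\Sigma^t\F)=0$ for $t<b+sL$.

The stable class of $f\wedge1_Z$ is an element of Adams filtration at least $g$ in $\pi_0$ of the finite spectrum $\mathbb D(X\wedge Z)\wedge X'\wedge Z$, where $\mathbb D$ is the Spanier--Whitehead dual. The cohomology of this spectrum is free over the Hopf algebra $\A_L$, because one tensor factor is. It vanishes below degree $-\dim X-\dim Z$. Hence the Adams $E_2$-term is zero for $t=s\ge g$. The homotopy groups of the spectrum are finite 2-groups, so convergence of the Adams spectral sequence shows that the element is zero.
\end{proof}

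The second lemma passes from stable to unstable homotopy.

\begin{lemma}\label{lem:unstable}
Let $(X_0,X_0')\to\dots\to(X_N,X_N')$ be maps of pointed CW pairs in which all spaces are $n$-connected, $n\ge1$. Suppose that each map $X_i/X_i'\to X_{i+1}/X_{i+1}'$ is stably null-homotopic. If $N\ge k(k+1)/2$ and $3\le e\le kn$, then $\pi_e(X_0,X_0')\to\pi_e(X_N,X_N')$ is zero.
\end{lemma}

\begin{proof}
For any of these pairs $(X,X')$, the connectivity estimate in Section~\ref{sec:homotopy} identifies $\pi_e(X,X')$ with $\pi_{e-1}$ of the homotopy fiber of $P_kX'\to P_kX$. The tower gives this group a natural filtration with $k$ steps. The $j$th step is a natural subquotient of
\[
\pi_e\big(\partial_j\wedge(X^{\wedge j}/X'^{\wedge j})\big)_{h\Sigma_j}.
\]
Filter $X^{\wedge j}/X'^{\wedge j}$ by the number $i$ of coordinates outside $X'$. This refines the filtration of $\pi_e(X,X')$ to one with $k(k+1)/2$ steps, which are natural subquotients of
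\[
\pi_e\big(\partial_j\wedge(X/X')^{\wedge i}\wedge X'^{\wedge(j-i)}\big)_{h(\Sigma_i\times\Sigma_{j-i})},\qquad 1\le i\le j\le k .
\]
Each of these groups is a homotopy functor of the two spectra $\Sigma^\infty(X/X')$ and $\Sigma^\infty X'$, and it vanishes when the first spectrum is zero. So each map in our sequence is zero on every step of the filtration. A composite of $k(k+1)/2$ such maps is zero.
\end{proof}

\subsection{A Few Coordinates Outside \texorpdfstring{$W$}{W} Cost Few Dimensions}

The preceding lemmas will move a sphere into $F$, after smashing with a Mitchell complex. We still have to pass from $F$ to the Thom space $\Gamma^rW$.

Unwinding the definition gives
\[
T=(Y_+\wedge S^{n-1}\wedge A^{\wedge n})/G .
\]
Here $G$ is the $r$-fold iterated wreath product of $\mathbb Z/2$. It permutes the cells of the torus $Y=(S^1)^{n-1}$ freely, and it permutes the $n-1$ suspension coordinates and the $n$ copies of $A$. Applying $\kappa$ to each copy of $A$ and expanding multilinearly gives a map
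\[
\kappa_r:T\to R(\Gamma^rW)
\]
that extends the inclusion of $\Gamma^rW$.

For $c\ge2$, choose a finite complex $K$ of dimension at most $2c$ with a $2c$-connected map to the Eilenberg--Mac\,Lane space $R(S^c)$. Let $\iota\in H^c(K)$ be the fundamental class. For each pointed complex $X$ we obtain a natural map $\alpha:X\wedge K\to R(X\wedge S^c)$.

\begin{lemma}\label{lem:retract}
If $c\ge n+t\dim A$, there is a map $\rho:F\wedge S^c\to\Gamma^rW\wedge K$ such that $\alpha\rho$ is homotopic to the map $F\wedge S^c\to R(\Gamma^rW\wedge S^c)$ induced by $\kappa_r$.
\end{lemma}

\begin{proof}
The space $X\wedge K$ is $(c-1)$-connected, and the map of spectra $\Sigma^\infty K\to\Sigma^cH\F$ is $2c$-connected. By the Freudenthal suspension theorem, $\alpha$ is $(2c-1)$-connected. Let $\Pi(X)$ be the mapping path space of $\alpha$. Then $\Pi(X)\to R(X\wedge S^c)$ is a fibration through which lifts extend over cells of dimension at most $2c-1$. There are also natural associative maps $X'\wedge\Pi(X)\to\Pi(X'\wedge X)$.

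For $S\subset\{1,\dots,n\}$, the map $\kappa$ induces $A^{\wedge S}\wedge S^c\to R(W^{\wedge S}\wedge S^c)$. For $|S|\le t$, we construct lifts of these maps that depend on a point of $Y$,
\[
\rho_S:Y_+\wedge A^{\wedge S}\wedge S^c\to\Pi(W^{\wedge S}).
\]
We require the family to be $G$-equivariant. We also require that $\rho_S=a_i\wedge\rho_{S\setminus\{i\}}$ at points whose coordinate $a_i$ lies in $W$.

Proceed by induction on $|S|$, starting from the empty set and treating one set $S$ in each $G$-orbit. The second requirement prescribes $\rho_S$ consistently on the subcomplex where some coordinate lies in $W$. The stabilizer of $S$ permutes the remaining cells freely, and these cells have dimension at most
\[
(n-1)+t\dim A+c\le2c-1 .
\]
So we can extend the lift over one cell in each orbit, and define it on the others by equivariance.

For a point of $F\wedge S^c$, choose a set $S$ with $|S|\le t$ that contains the indices of all coordinates outside $W$. Apply $\rho_S$, and smash the result with the coordinates in $Y_+\wedge S^{n-1}$ and the remaining coordinates in $W$. Then project to $\Pi(\Gamma^rW)$. The two requirements show that this is independent of $S$ and of the representative modulo $G$. It is therefore a continuous lift of the map induced by $\kappa_r$. Its projection to $\Gamma^rW\wedge K$ is $\rho$, and the paths supply the homotopy.
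\end{proof}

\subsection{Construction of the Manifolds}

\begin{theorem}\label{thm:manifold}
There is a constant $C$ such that, for every sufficiently large $J$, some closed connected indecomposable manifold of dimension $m\ge2^J-C\,2^{8J/9}$ embeds smoothly in a Euclidean space of dimension at most $2^J+C\,2^{8J/9}$.
\end{theorem}

\begin{proof}
Put
\[
u=2^{\lfloor J/9\rfloor},\qquad n=2^r=2^J/u,\qquad t=n/u,\qquad c=3n .
\]
Then $u^8\le n\le2\cdot2^{8J/9}$. Take $W$ and $x$ from \eqref{eq:seed}, and $A$ from Lemma~\ref{lem:seed}. We have $\dim A\le u+5\le2u$ and $\dim T\le n(u+7)\le2un$. The sphere in \eqref{eq:sigma} has dimension $D=n(u+4)-2$.

Let $Z$ be a Mitchell complex for $L=64u^4$, suspended so that it is $n$-connected. Its dimension is $O(u^8+n)=O(n)$, which is at most $un$ for large $J$. The Hurewicz theorem gives a map $z:S^e\to Z$ and a class $\zeta\in H^e(Z)$ with $z^*\zeta\ne0$.

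\emph{Step 1: moving the sphere into $F\wedge Z$.}
Divide the first $t$ maps of Lemma~\ref{lem:filtration} into $8u^2$ consecutive blocks of length $g=n/(8u^3)$. We have
\[
(L-1)g>3un\ge\dim T+\dim Z .
\]
By Lemma~\ref{lem:stable}, the composite of each block is stably null after smashing with $Z$. Apply Lemma~\ref{lem:unstable}, with $k=3u$, to the pairs
\[
\big(T_{ig}\wedge Z,\ (T_{ig}\cap F)\wedge Z\big),\qquad 0\le i\le8u^2 .
\]
Its hypotheses hold because $k(k+1)/2\le8u^2$ and $D+e\le3un=kn$. The map $\sigma\wedge z:S^{D+e}\to T_0\wedge Z$ is therefore zero in $\pi_{D+e}(T\wedge Z,F\wedge Z)$. So it is homotopic in $T\wedge Z$ to a map into $F\wedge Z$.

\emph{Step 2: passing to $\Gamma^rW$.}
Since $n+t\dim A\le c$, Lemma~\ref{lem:retract} applies. Suspend the map from Step 1 $c$ times and compose with $\rho\wedge1_Z$. We obtain
\[
f:S^{D+c+e}\to\Gamma^rW\wedge K\wedge Z .
\]
By (b) and \eqref{eq:sigma}, the homology class of $\sigma$ in $T$ is the image of $\gamma^rx$. The linear extension $R(T)\to R(\Gamma^rW)$ of $\kappa_r$ is a retraction. Hence $\kappa_r\sigma$ represents $\gamma^rx\in\pi_DR(\Gamma^rW)$. By Lemma~\ref{lem:retract}, the image of $f$ in $\pi_*R(\Gamma^rW\wedge S^c\wedge Z)$ is then $\gamma^rx\times[S^c]\times z_*[S^e]$. On homology, the linear extension of $\alpha$ evaluates $\iota$ on the factor $K$. Therefore
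\begin{equation}\label{eq:evaluate}
\langle f^*(v\times\iota\times\zeta),[S^{D+c+e}]\rangle=\langle v,\gamma^rx\rangle\qquad\text{for all }v\in H^D(\Gamma^rW).
\end{equation}

\emph{Step 3: passing to a manifold.}
Applying Lemma~\ref{lem:square} $r$ times gives $\Gamma^rW=\Th(\xi_r)$, with
\[
\rank\xi_r=5n-1,\qquad \langle U_{\xi_r}s_m(\xi_r),\gamma^rx\rangle=1,\qquad m=n(u-1)-1 .
\]
Let $a=\dim(K\wedge Z)$, $Z'=\Sigma^a(K\wedge Z)$ and $b=a+c+e$. Then $\dim Z'<2b$ and $b=O(n)$, so $b\le m$ for large $J$. By Section~\ref{sec:thom}, there is a map $Z'\to\Th(\mu)$, with $\mu$ of rank $b$, that pulls $U_\mu$ back to $\Sigma^a(\iota\times\zeta)$. Composing it with $\Sigma^af$ gives
\[
S^{D+b}\to\Th(\xi_r)\wedge\Th(\mu)=\Th(\xi_r\times\mu).
\]
Transversality produces a closed manifold $B\subset\R^{D+b}$ of dimension $D-(5n-1)=m$.

Its characteristic number is obtained by evaluating the two classes $U_{\xi_r}s_m(\xi_r)\times U_\mu$ and $U_{\xi_r}\times U_\mu s_m(\mu)$ and adding the results. The first gives one, by \eqref{eq:evaluate}. The second gives zero, because $H^{b+m}(Z')=0$. Thus $B$ is indecomposable, and so is one of its components. Finally, $m=2^J-n-1$ and $D+b=2^J+O(n)$.
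\end{proof}

\section{The Factor Two is Optimal, Even with a Linear Layer}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all sufficiently large $J$ and all $p\ge2^J+C\,2^{8J/9}$, some smooth involution $h$ of a compact connected domain in $\R^p$ with smooth boundary satisfies
\[
q(h)>p+2^J-C\,2^{8J/9}.
\]
Consequently $2p-O(p^{8/9})\le q_p\le2p$ for infinitely many $p$. For every $\varepsilon>0$, the set of $p$ with $q_p\ge(2-\varepsilon)p$ has positive lower density.
\end{theorem}

\begin{proof}
Embed the manifold of Theorem~\ref{thm:manifold} in $\R^p$, and let $h$ be the reflection in it. For any ODE-Net or i-ResNet $\phi$, the map $x\mapsto\phi([x,0])$ is continuous and injective. Theorem~\ref{thm:lower}, with $L$ a coordinate projection, gives $q(h)>p+m$.

Taking $p=\lceil2^J+C\,2^{8J/9}\rceil$ and using Theorem~\ref{thm:upper} gives the second statement. For $0<\varepsilon<1$, the inequality $q_p\ge(2-\varepsilon)p$ holds on an interval of dimensions from $(1+o(1))2^J$ to $(1-o(1))2^J/(1-\varepsilon)$. The union of these intervals has positive lower density.
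\end{proof}

Since Theorem~\ref{thm:lower} does not depend on the architecture, the same maps are hard for other models.

\begin{corollary}
For infinitely many $p$ there are a smooth involution $h$ of a compact connected domain $\X\subset\R^p$ and an integer $q=2p-O(p^{8/9})$ with the following properties.
\begin{enumerate}
\item Invertible networks on $\R^q$ followed by a linear layer cannot approximate $h$ uniformly.
\item Feed-forward networks of width at most $q$ with a continuous monotone activation cannot approximate $h$ uniformly, whatever their depth.
\item The map $[x,0]\mapsto[h(x),0]$, $x\in\X$, does not extend to a homeomorphism of $\R^q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $q=p+m$ in the proof of Theorem~\ref{thm:main}. The first and third statements are cases of Theorem~\ref{thm:lower}. For the second, such a network is a uniform limit on $\X$ of maps $L\circ\phi$, with $\phi:\R^p\to\R^q$ continuous and injective and $L$ a projection \cite[Section 5]{CW26}.
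\end{proof}

The third statement shows that the factor two in Klee's theorem cannot be lowered.

The role of powers of two cannot be removed by finding better indecomposable manifolds. Suppose that $B\subset\R^p$ is indecomposable of dimension $m$, with $2^{J-1}\le m<2^J$, and put $i=2^J-1-m$. On a closed manifold, the conjugate square $\chi(Sq^i)$ into the top degree is multiplication by $w_i(\nu)$. Therefore
\[
w_i(\nu)\,s_{m-i}(\nu)=\chi(Sq^i)\,s_{m-i}(\nu)=\binom{m+i}{i}s_m(\nu)\ne0,
\]
and so $p\ge m+i=2^J-1$. Theorem~\ref{thm:manifold} is thus sharp up to its error term.

For arbitrary $p$, Theorem~\ref{thm:main} gives $q_p\ge(3/2-o(1))p$. Whether some other obstruction forces $q_p=(2-o(1))p$ in all dimensions remains open.

\end{document}
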